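# Alternating Between Market Selection and Production Planning: A Stretched-Exponential Smoothed Lower Bound from Fixed Starting Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Many heuristics for integrated planning alternate between a demand decision and a production plan. Van den Heuvel et al. proposed such a heuristic for market selection, observed at most ten iterations in their experiments, and left its convergence time open. We show that it can be extremely slow even on randomly perturbed data, and that the perturbation itself can be the cause. We construct instances of size $n$, with stationary costs and polynomially bounded data, on which the heuristic stops in polynomial time. After every nonzero datum receives independent uniform noise of a suitable inverse-polynomial magnitude, the heuristic needs, with high probability, $2^{n^{\Omega(1)}}$ iterations from each of its prescribed starting plans. Its output then decides a given quantified Boolean formula. The starting plans do not depend on the noise, and there is no pivoting rule to exploit. Instead, the instance makes the heuristic measure and cancel the noise as it runs. For unperturbed data encoded in binary, we show that the worst-case number of iterations with $M$ markets is $2^{\Theta(M)}$ and that predicting the output is PSPACE-complete.

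## 1 Introduction

A supplier with economies of scale cannot decide which demand to serve separately from how to produce it. The joint problem is often hard, even though each decision is easy once the other is fixed. A natural approach is then to optimize the two decisions in turn. Kunreuther and Schrage (1973) used this idea for pricing and lot-sizing, and it is known in bilinear programming as mountain climbing (Konno, 1976).

Van den Heuvel et al. (2007) studied the *market selection problem* (MSP), in which a supplier accepts or rejects entire markets and meets the accepted demand through the lot-sizing model of Wagner and Whitin (1958). They proved that the optimal profit cannot be approximated within any constant factor in polynomial time unless $\mathcal P=\mathcal{NP}$. They also proposed an *iterative algorithm* (IA) that alternates between the best selection and the best plan. It solved 297 of their 300 basic test instances optimally, and none of its reported runs took more than ten iterations. They left open how many iterations it can require.

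The standard explanation for such behavior is smoothed analysis (Spielman and Teng, 2004): slow convergence requires numerical coincidences, and a little noise destroys them. This yields polynomial bounds for the $k$-means method, another alternating heuristic (Arthur et al., 2011). It also yields polynomial or quasi-polynomial bounds for many local search algorithms (see, e.g., Etscheid and Röglin (2017), Chen et al. (2020), Giannakopoulos et al. (2024)). Roughgarden (2019) raises the possibility that every natural local search algorithm has polynomial smoothed complexity.

We show that this explanation fails for the IA when the nonzero data are perturbed. There are instances on which the IA is fast, but on which inverse-polynomial noise makes it take $2^{n^{\Omega(1)}}$ iterations with high probability. The result concerns the heuristic as published, including its starting plans.

The two closest lower bounds are of a different nature. Michel and Scott (2024) obtain a stretched-exponential smoothed lower bound for 3-FLIP in Max-Cut. Using a result of Lueker (1998), they tune the gains of moves with subset sums of random weights, and we borrow this idea. In their long executions, the moves are chosen with knowledge of the right subsets, and they leave specific pivoting rules open. Christ and Yannakakis (2023) prove such a bound for policy iteration under a fixed rule. Their construction simulates exponentially large and small quantities with probabilistic gadgets, and it survives *every* small perturbation. No construction for the IA can have that property, because rounding polynomially bounded data to an inverse-polynomial grid makes the IA stop in polynomial time.

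The difficulty is therefore the following. An exponentially long run contains exponentially small gains, which are near-cancellations among the random data. With a fixed start and no freedom to choose moves, the heuristic has to find these cancellations itself. The polynomial-time differencing method of Karmarkar and Karp (1982) reaches only a precision of $n^{-\Theta(\log n)}$. We overcome this by bootstrapping. Once the noise has been cancelled to $k$ bits, part of the instance can perform an exhaustive search over $2^{\Omega(k)}$ possibilities, and such searches suffice to cancel the noise to $k+1$ bits.

The contributions of this paper are (i) an embedding of threshold networks in the MSP with stationary costs; (ii) the worst-case complexity of the IA; and (iii) our main result, the smoothed lower bound from fixed starting plans, together with the self-calibration method that proves it.

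Section 2 defines the problem, the heuristic and the perturbation model. Section 3 shows how the IA can execute programs and settles the worst case. Section 4 proves the main result, and Section 5 discusses its scope.

## 2 Formal problem description

There are $M$ markets and $T$ periods. Market $m$ has revenue $R_m$ and demand $d_t^m$ in period $t$. Period $t$ has setup cost $K_t$, unit production cost $p_t$ and unit holding cost $h_t$. A *plan* $y\in\{0,1\}^T$, with $y_1=1$, specifies the setup periods. Under this plan, a unit of demand in period $t$ costs

$$c_t(y)=\min\Big\{p_i+\sum_{j=i}^{t-1}h_j : i\le t,\ y_i=1\Big\}.$$

The MSP asks for a selection $z\in\{0,1\}^M$ and a plan $y$ that maximize

$$\Pi(z,y)=\sum_{m=1}^M z_m\Big(R_m-\sum_{t=1}^T d_t^m c_t(y)\Big)-\sum_{t=1}^T K_ty_t .$$

We call the expression in parentheses the *margin* of market $m$.

An iteration of the IA selects the markets that have a positive margin under the current plan. If that plan is optimal for the selection, the IA stops. Otherwise it moves to an optimal plan, which strictly increases the profit.

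The *prescribed starting plans* are $y^{(1)},\dots,y^{(T)}$, where $y^{(n)}$ has setups in periods $1+\lfloor (i-1)T/n\rfloor$ for $i=1,\dots,n$. Van den Heuvel et al. (2007) add further plans when some market has its first demand after period 1. This does not occur in our instances.

A *$\sigma$-perturbation* adds an independent uniform variable on $[0,\sigma]$ to every nonzero revenue, demand and cost. Zeros are preserved, as in the structured model of Christ and Yannakakis (2023) and in the analysis of Max-Cut on general graphs. We call the original data *nominal*. If $\sigma>0$, ties have probability zero in our instances.

## 3 Threshold networks and the worst case

In this section we turn the IA into a computing device, in the following steps:

1. We construct a special case of the MSP on which the IA runs a threshold network.
2. We show that such a network can execute a program.
3. We use programs recursively to evaluate quantified circuits.
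4. We make all prescribed starting plans lead to the same computation.

Symmetric threshold networks are known to have exponential transients (Goles and Olivos, 1981) and to simulate space-bounded computation (Orponen, 1996). We give our own constructions because we need explicit bounds on the weights and on the interference between components.

### 3.1 A special case of the MSP

A *network* is a bipartite graph whose two sides are the *market nodes* and the *switch nodes*. Node $v$ has a state $x_v\in\{0,1\}$ and a bias $\theta_v$, and edge $vw$ has a nonzero weight $J_{vw}$.

An edge may also carry *trims*. A trim has a weight $\xi\in(0,1]$ and its own *control node* $c$, which is a market node not on that edge. The *field* of $v$ is

$$\theta_v+\sum_{w}\Big(J_{vw}+\sum_{\text{trims on }vw}\xi x_c\Big)x_w .$$

The two sides are updated alternately. In one *step*, each node on one side takes state 1 if its field is positive and state 0 otherwise. The *total weight* of a network is the sum of the absolute values of its coefficients.

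A *$\nu$-noisy copy* of a network is a random modification with the following properties.

- **(N1)** The weight $w$ of each trim, and of each edge without trims, becomes $\kappa(w+\operatorname{sgn}(w)\nu'U)$. Here $\kappa\in[1,1+\nu]$ and $\nu'\in[\nu,2\nu]$ are constants that may depend on the trim or edge, and the variables $U$ are independent and uniform on $[0,1]$. If $w<0$, then its variable $U$ affects nothing else.
- **(N2)** The weight of an edge with $i\ge1$ trims changes by $O(i\nu)$. Biases may change. Each trim adds a term $\eta x_c$ to the field of the switch node on its edge, where $\eta$ does not depend on the state.
- **(N3)** Together, these changes alter no field by more than $1/2$. In addition, the field of a control node receives a state-dependent term of absolute value at most 3.

**Lemma 1** *Consider a network with $S$ nodes, edges and trims in all, and let $W$ be $S$ plus its total weight. Let $g\ge C_0W$ be an integer and let $0\le\nu\le 1/(C_0S)$, where $C_0$ is a sufficiently large constant. There is an MSP instance with $K_t=2g$, $h_t=1$, $p_t=0$ and $T=O(gS)$, having one market per market node and one base market, with the following property. After a $(\nu/g)$-perturbation, and conditional on the perturbed costs, the IA runs a $\nu$-noisy copy of the network from its first selection onward. Each iteration performs two steps.*

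**Proof** *Blocks.* Each switch node receives a block of consecutive periods. The block contains *posts* $0,1,\dots,2n$, spaced $g$ periods apart, and it begins and ends with a post. The base market has demand $3g$ at post 0, demand $3/2$ at posts 1 and $2n$, and demand 1 at the other posts. The demand at post 0 forces a setup there, so the blocks are optimized independently.

Suppose that setups at posts divide the block into runs of $\ell_1,\dots,\ell_p$ posts. The nominal cost of meeting the base demand is

$$g\Big[\tfrac32(2n+1)+\tfrac12\sum_i(\ell_i-2)^2+\tfrac12\mathbf 1\{\ell_1>1\}+\tfrac12(\ell_p-1)\Big].\tag{1}$$

The sum of squares is odd. It follows that (1) has exactly two minimizers:

- *state 0*, with setups at posts $0,2,4,\dots,2n$;
- *state 1*, with setups at posts $0,1,3,\dots,2n-1$.

Every other choice costs at least $g/2$ more. This refines the parity argument of Van den Heuvel et al. (2007).

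*Side demands.* Reserve a separate stretch of eight posts, between posts 2 and $2n-1$, for the bias of the switch, for each incident edge and for each trim on such an edge. The demands below are placed in the middle of their stretches.

To *represent* a number $w$ for a market, give that market demand $|w|/g$ at an odd post if $w>0$, and at an even post if $w<0$. State 1 is then better than state 0 for this market by exactly $w$. Represent the bias of the switch by additional demand of the base market. For an edge to market $m$, represent $J+\sum\xi g/(2g-1)$ for $m$, where the sum is over the trims on that edge.

For a trim on an edge to $m$, use the period immediately before an odd post. In this *trim period*, market $m$ has demand $d_m=\xi/(2g-1)$ and the control market has demand $d_c=2/g$.

*Ends and revenues.* Place $g+1$ periods before the blocks. Every market has demand 1 in period 1, and each market node $m$ has demand $(|\theta_m|+1)/g$ in period $g+1$. A second setup in these periods is never worthwhile. After the blocks, add a final period $T$ with base demand $3g$, which forces a setup.

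Let $R_m$ be $\theta_m$ plus the nominal variable cost of market $m$ when all blocks are in state 0. Then $R_m\ge1$. Give the base market a revenue of $5T$ times its total demand, so that it is selected under every plan.

*Optimal plans.* In either state of a block, the side demands and the perturbation add $O(W)<g/2$ to the cost. They never reduce the cost of any plan. Take an optimal plan and move each setup that is not at a post to the next post. This does not increase the nominal cost of the base demand, and merging two setups would save $2g$. By (1), no setups merge, and the result is state 0 or state 1.

An optimal plan has no setup in a period without selected demand. Delaying such a setup by one period would save at least 1 and raise the setup cost by at most $\nu/g$. The only remaining choice is therefore whether, in state 1, to advance a setup to a trim period. Up to $O(\nu)$, this saves $(4-2/g)x_c+\xi x_m$ and costs 2. Hence the setup is advanced exactly when $x_c=1$.

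*Fields.* The unit holding cost for demand in a trim period is $H_0\approx g-1$ in state 0. In state 1 it is $H_1\approx2g-1$, unless the setup is advanced, which costs $E\approx2$. In terms of the perturbed data, the trim contributes

$$H_1d_m\,x_cx_m-(H_1-H_0)d_m\,x_m+(H_0d_c-E)\,x_c$$

to the advantage of state 1 over state 0. The first term is the desired trim. The second is nominally cancelled by the representation of the edge. The third has coefficient $\eta=-2/g+O(\nu)$.

The first two coefficients enter the margin of $m$ in the same way. The cost of the control market's trim demand differs from its nominal state-0 value by at most 3. Thus the margins of the markets and the advantages of state 1 are the required fields.

Each weight in (N1) is, up to sign, one perturbed demand times a sum of $g$ or $2g-1$ holding costs. A demand that represents a negative weight costs nothing in state 0, so it affects no other coefficient. Finally, each post and each side demand contributes an error of $O(\nu)$. This gives (N2) and bounds the change in any field by $O(S\nu+S/g)\le1/2$, apart from the term at control nodes. □

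### 3.2 Programs

A *program* is a list of instructions that use Boolean registers, each assigned once, and output nodes called *lines*. An instruction does one of the following:

- it *computes* a register as a constant or as the NAND of two earlier registers;
- it *reads* the state of an outside node into a register;
- it *waits* until an outside node has state 1;
- it *writes* a register to a line, which keeps that state until it is next written.

We call a node *observed* if it is read or waited for. Lines and observed nodes may lie on either side of the network.

**Lemma 2** *Consider a program with at most $\ell$ instructions and lines. Suppose that the rest of the network contributes at most $B$ in absolute value to the field of each line, where $B$ is a positive integer. There is a* controller *without trims, with $O(\ell)$ nodes including the lines, integer coefficients and total weight $O(\ell(\ell+B))$, attached to an outside start node, such that:*

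1. *its all-zero state persists as long as the start node is 0;*
2. *once the start node becomes and remains 1, it executes the program, with at least six steps between instructions;*
3. *in both cases, all its fields have absolute value at least 1;*
4. *it contributes at most $2\ell$ in absolute value to the field of an observed node.*

**Proof** See the Appendix. □

### 3.3 Quantified circuits

A *quantified circuit* is a NAND circuit in which some variables are bound by quantifiers $\exists$ and $\forall$. Its size is the number of gates and variables. Deciding a fully quantified circuit is PSPACE-complete (Stockmeyer and Meyer, 1973).

A *module* for a quantified circuit is a network without trims that has two distinguished market nodes, *done* and *answer*. It is attached to an outside market node *start*, and to outside nodes that hold the free variables. Its all-zero state persists while *start* is 0, whatever those variables do. If *start* becomes and remains 1 and the variables stay fixed, then *done* eventually becomes and remains 1. From that time on, *answer* holds the truth value of the circuit.

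We use the following observation. If the coefficients are integers, then replacing each bias $\theta$ by $\chi(2\theta-1)$ and each weight $J$ by $2\chi J$ preserves the dynamics and makes every field at least $\chi$ in absolute value. We call this *stiffening by $\chi$*.

**Lemma 3** *There is a constant $C\ge2$ such that a circuit of size $\mu$ with $r$ quantified variables has a module with $O(\mu)$ nodes, integer coefficients and total weight $O(C^r\mu^2)$. The module can be constructed in polynomial time, and it takes at least $2^{r+1}$ steps to finish.*

**Proof** For $r=0$, apply Lemma 2 to the program that reads the variables, evaluates the circuit, writes *answer* and then writes *done*.

To add a quantifier, take the module constructed so far, with total weight $W$. Stiffen it by $\chi=2\ell_0+1$, where $\ell_0$ is the constant length of the program below. Observing the module then cannot change its behavior.

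Add two *reset* lines, one on each side. Join each node of the old module to the reset line on the opposite side, with a negative weight whose magnitude is $\chi$ plus the sum of the absolute coefficients at that node. These edges have total weight $O(W)$.

The reset lines, the old start node and the node of the newly quantified variable become lines of a new controller. For each of the two values of the variable, this controller does the following:

1. It writes the value and sets the old start node to 1.
2. It waits for the old *done* and reads the old *answer*.
3. It sets the old start node to 0, turns both reset lines on, and then turns them off.

Step 3 returns the old module to its all-zero state. Finally, the controller writes the conjunction or disjunction of the two results to the new *answer*, and sets the new *done*.

Lemma 2 applies with $\ell=\ell_0$ and $B=O(W)$. Hence we add $O(1)$ nodes, multiply the total weight by at most a constant, and at least double the running time. □

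### 3.4 The starting plans

Consider a network whose start node is a market node $m_1$. Let $\Lambda$ be an integer that exceeds its total weight by at least 4, and let $\Lambda'$ be $\Lambda$ times its number of nodes. Add a market node $m_0$ and a switch node $j_0$ with field

$$\Lambda'(2x_{m_0}-2x_{m_1}+1)-\Lambda\sum_{m\ne m_0,m_1}x_m .$$

Give $m_0$ the bias $-3\Lambda'$ and $m_1$ the bias $3\Lambda'$. Apply Lemma 1, and give market $m_1$ an additional demand of $R_{m_1}+2$ in period $T$. This demand costs nothing under any plan that the IA computes. We call the result the *initialized instance* of the network.

**Lemma 4** *On an initialized instance, from every prescribed starting plan, the second selection of the IA consists of $m_1$ and the base market. In all later steps, $x_{m_1}=1$ and $x_{j_0}=0$.*

**Proof** For $n<T$, plan $y^{(n)}$ has no setup in period $T$, so $m_1$ is rejected. Under $y^{(T)}$ all variable costs vanish, so $m_0$ is selected. In both cases the first selection has $(x_{m_0},x_{m_1})\ne(0,1)$, and $j_0$ takes state 1. This removes all other market nodes from the second selection. From the second selection onward, the biases force $(x_{m_0},x_{m_1})=(0,1)$, which keeps $j_0$ at 0. □

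The field of a switch depends only on market nodes. A controller or module attached to $m_1$ therefore proceeds exactly as if it had been started in its all-zero state.

**Theorem 1** *Consider instances with $K_t=2$, $h_t=1$, $p_t=0$ and rational data encoded in binary. The worst-case number of iterations of the IA is $2^{\Theta(M)}$, and the lower bound holds for all prescribed starting plans simultaneously, with $T=O(M^2)$. For any polynomial-time tie-breaking rule, it is PSPACE-complete to decide whether the IA ends with a given market selected.*

**Proof** No selection is repeated before the last iteration, which gives the upper bound. The IA can clearly be simulated in polynomial space.

For the lower bounds, stiffen the module of a fully quantified circuit by 1 and take its initialized instance with $\nu=0$. There are no trims. We may therefore delete the empty periods and divide the setup costs and the non-base revenues by $g$. This divides all fields by $g$ and leaves $O(S)$ periods. The final selection contains *answer* exactly when the circuit is true. A trivial circuit with $r$ quantified variables gives $M=O(r)$, $T=O(r^2)$ and at least $2^r$ iterations. □

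## 4 Perturbed instances

The instances of Theorem 1 need exponentially precise data. Our main result removes this requirement. Note that any quantified circuit meets the size condition below after dummy variables are added.

**Theorem 2** *There is a polynomial $P$ with the following property. Given a fully quantified circuit $\Psi$ with $N$ variables and at most $N^3$ gates, one can construct in polynomial time an MSP instance, a market $m^*$ and a noise level $\sigma\ge1/P(N)$. The instance has stationary costs, and $M$, $T$, all nominal data and their common denominator are at most $P(N)$. Moreover:*

1. *On the nominal instance, the IA stops after polynomially many iterations from every starting plan.*
2. *With probability $1-O(1/N)$ over a $\sigma$-perturbation, the IA takes at least $2^N$ iterations from every prescribed starting plan, and its final selection contains $m^*$ if and only if $\Psi$ is true.*

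The network consists of a controller, which is insensitive to noise, and a *core*, whose coefficients the controller can adjust. The program repeats the following cycle:

1. It uses adjustments of precision about $2^{-k}$ to measure the noise more precisely than that (Section 4.3).
2. It loads modules into the core that search over $2^{\Omega(k)}$ possibilities (Section 4.2).
3. It uses these searches to combine measured numbers into adjustments of precision about $2^{-k-1}$ (Section 4.4).

Throughout, $N$ is assumed to be sufficiently large.

### 4.1 The construction

With $C$ as in Lemma 3, let

$$A=\lceil2\log_2C\rceil,\qquad q=N^{4A},\qquad \varepsilon_k=q^62^{-k},\qquad\gamma_k=q^{-7}2^{-k}.$$

The noise level of the network is $\nu=2^{-k_0}$, where $k_0=\lceil c_0\log_2N\rceil$. The constant $c_0$ is fixed in Section 4.5, and it is large enough that

$$2^{k_0/2}\ge q^8.\tag{2}$$

**The core.** Each side has one *reference node* and $s=O(N^3)$ *working nodes*. These are enough to hold the module and start node of any circuit with at most $N$ variables and $N^3$ gates. The core is a complete bipartite graph with nominal weights $-2$ and nominal biases 0.

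Let $\lambda=1-O(\nu)$ be the factor that scales the actual weight between the two reference nodes to exactly $-2$. The *value* of a coefficient or field is $\lambda$ times its actual size. We condition on $\lambda$ and on the perturbed costs.

**Banks.** A *term* is a weight that is switched on by its own line. A bias term of a core node is an edge from a line to that node. A trim term is a trim whose control node is a line.

Every core node has nine *bias banks* of bias terms, and every edge between working nodes has one *trim bank* of trim terms. A bank consists of:

- a *base*, which is ten terms of nominal weight $-1$ in a bias bank, and the edge itself in a trim bank;
- twenty terms of nominal weight 1;
- a *ladder* of terms with nominal weights $1/2,1/4,\dots,\nu$;
- for each *level* $k=k_0+1,\dots,AN$, a collection of $q^3$ *groups*, each with $q$ terms of nominal weight $\nu$.

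There are at most $q$ banks, each with at most $q^5$ terms. A *setting* of a bank consists of its base and any subset of its other terms, and its value is the sum of their values. An unused bias bank has all its lines off and contributes nothing.

With each bias bank and each $k=k_0,\dots,AN-1$ we also associate further bias terms, the *stage-$k$ dithers*. They form $q^8$ series, each with nominal weights $-i\nu/2$ for $i=1,\dots,30q^6$.

**Clamps and sensors.** Let $\ell$ bound the length of the program and its number of lines. Each core node $v$ has a *sensor* on the opposite side, with field $(2\ell+1)(2x_v+2x_e-3)$, where $e$ is an enabling line. The controller observes only sensors. A disabled sensor has state 0 and no effect on $v$. An enabled sensor copies $x_v$, and its only effect is to reinforce state 1.

Node $v$ also has two *clamp* lines, with weights $-Z$ and $2Z$. The integer $Z$ exceeds the sum of all other absolute coefficients at $v$ by at least 1. The first clamp forces $v$ to 0. The second forces $v$ to 1, even when the first is on.

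We build the controller by Lemma 2, with $B$ large enough for these edges and for the term in (N3). By (N3), the controller, clamps and sensors behave in a noisy copy exactly as they do nominally.

Between experiments, the program clamps the whole core to 0 and disables all sensors. It performs a *sign query* at $v$ by setting the other core nodes and the terms as it wishes, releasing $v$, and then enabling and reading the sensor of $v$. This reveals whether the chosen field of $v$ is positive.

**Precision.** We say that the program has *precision $k$* if, for every bank and every target $\tau$, it can compute in polynomial time a setting whose value $G(\tau)$ satisfies $|G(\tau)-\tau|\le\varepsilon_k$. Targets range over $[-9,9]$ for bias banks and over $[-1,1]$ for trim banks.

Suppose that it has precision $k$, and restrict $\tau$ to multiples of $4\varepsilon_k$. Then $G(\tau)$ is increasing, with gaps between $2\varepsilon_k$ and $6\varepsilon_k$. Let $X$, with $|X|\le8$, be the value of a field of $v$ that does not use a given bias bank of $v$. *Bisection* with sign queries finds the least $\tau$ for which $X+G(\tau)>0$. This $\tau$ satisfies

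$$0<X+G(\tau)\le6\varepsilon_k,\qquad |X+\tau|\le7\varepsilon_k.\tag{3}$$

### 4.2 Running a module

**Lemma 5** *With precision $k$, where $k_0\le k\le AN$, the program can decide any fully quantified circuit with $r\le k/A$ variables and at most $N^3$ gates. This takes polynomially many instructions and at least $2^{r+1}$ steps.*

**Proof** The program computes the module of Lemma 3 and stiffens it by 1. Its total weight is $W=O(2^{k/2}N^6)$. After division by $W$, all coefficients lie in $[-1,1]$ and all fields have absolute value at least $1/W$.

Assign the nodes of the module to working nodes, using fixed positions for *start*, *done* and *answer*. Set each trim bank to the required edge weight, or to 0 where the module has no edge. With these trims in place and the other core nodes at 0, a working node has a field of absolute value at most 1. Cancel this field by bisection with one bias bank, and set a second bank to the required bias.

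In every state, each field now differs from that of the scaled module by $O(s\varepsilon_k)=O(N^3q^62^{-k})$. By (2), this is less than $1/W$, so the core has exactly the dynamics of the module.

Release the nodes of the module, which remain at 0, and then clamp *start* to 1. Wait for the sensor of *done* and read the sensor of *answer*. The sensors only reinforce states that are already final. □

### 4.3 Measuring the noise

We next obtain measurements that are much more accurate than the available settings. The proof adapts two ideas from analog-to-digital conversion, namely dithering and repeated doubling of a remainder.

**Lemma 6** *Suppose that the program has reached precision $k<AN$ without using the stage-$k$ dithers. Except with probability $e^{-\Omega(q)}$, it can then estimate the value of every bank term and every core edge to within $O(\gamma_k)$, using polynomially many instructions and only the dithers of stage $k$.*

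**Proof** Write $\varepsilon=\varepsilon_k$ and $\gamma=\gamma_k$.

*Density.* We claim that, for every bias bank, each open interval of length $\gamma$ in $[-6,6]$ contains a number $\delta+G(\tau)$, where $\delta$ is the value of one of its stage-$k$ dithers.

Condition on everything except these dithers. By (N1), and because their lines have been off, this fixes $G$ and leaves the dithers independent. The supports of the dithers in one series overlap, and each has length at most $3\nu$. Together they cover an interval $D\subset[-1,0]$ of length $14q^6\nu=14\varepsilon_{k_0}$.

Fix an interval $I\subset[-6,6]$ of length $\gamma/2$. Its translates $I-G(\tau)$ are disjoint, lie at most $6\varepsilon$ apart, and extend beyond both ends of $D$. At least $\varepsilon_{k_0}/\varepsilon$ of them lie inside $D$. Hence the probabilities that the dithers of one series fall in some translate sum to at least

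$$\frac{\varepsilon_{k_0}}{\varepsilon}\cdot\frac{\gamma}{2}\cdot\frac1{3\nu}=\frac{1}{6q^7}.$$

The probability that all $q^8$ series miss is at most $e^{-q/6}$. A union bound over the banks and a grid of $2^{O(N)}$ intervals proves the claim. Assume from now on that it holds.

*Cancellation.* Let $X$, with $|X|\le5$, be the value of a field of $v$. Using one free bank and one auxiliary bank, we find a setting plus dither, of value $f$, such that

$$0<X+f\le2\gamma.\tag{4}$$

For each dither $\delta$ of the free bank, bisection on $X+\delta$ gives a candidate $f=\delta+G(\tau)$ with $0<X+f\le 6\varepsilon$. By the claim, the smallest candidate has $X+f\le\gamma$.

For each candidate $f$, use the auxiliary bank to generate candidates $f'$ for $X+f$ in the same way. Discard $f$ if a sign query shows that $X+\tilde f+f'\le0$ for one of these $f'$ and some candidate $\tilde f$ from the free bank. This inequality implies $\tilde f<f$, so the smallest candidate survives. On the other hand, if $X+f>2\gamma$, then the smallest $\tilde f$ and $f'$ give

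$$X+\tilde f+f'=(X+\tilde f)+(X+f+f')-(X+f)<0 .$$

Thus every surviving candidate satisfies (4).

*Ratios.* Let $u\approx-2$ be the value of the edge from $v$ to the opposite reference node. Let $x$ be the value of a term in a bias bank of $v$, of a core edge at $v$, or, if $v$ is a market node, of such an edge together with one trim. In each case $|x|\le2.1$, and the program can add $x$ to the field of $v$ without changing anything else in that field.

First cancel the bias of $v$ by (4), and keep this setting in place. Any sum $X$ with $|X|\le4$ that can be added to the field can now be *negated*: by (4), we can make a free bank and its dither contribute $-X+O(\gamma)$. Negating $u$, and then negating the result, gives copies of $-u$ and $u$ with error $O(\gamma)$.

Put $x_0=x$. Given $x_i$ with $|x_i|\le2.5$, estimate it by (3) and choose $e_i\in\{-1,0,1\}$ such that $|x_i-e_iu|\le1.2$. Form this difference with the appropriate copy of $\pm u$, and negate it separately in two free banks. The sum of the two results is

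$$x_{i+1}=-2(x_i-e_iu)+O(\gamma),$$

and again $|x_{i+1}|\le2.5$. After $j=\lceil\log_2(1/\gamma)\rceil$ rounds,

$$x=u\sum_{i<j}(-\tfrac12)^ie_i+(-\tfrac12)^jx_j+O(\gamma).$$

The digits $e_i$ therefore determine $x/u$ to within $O(\gamma)$. Nine banks suffice: one for the bias, two for $\pm u$, two each for $x_i$ and $x_{i+1}$, one auxiliary bank, and one that may contain $x$.

*A common unit.* At a reference node, $u=-2$ exactly. Measuring the edges at the two reference nodes thus gives $u$ for every working node, to within $O(\gamma)$. All ratios can now be converted into values. The value of a trim is the difference between two measurements at its market node. □

### 4.4 Finer adjustments

Consider a group of level $k+1$ with values $w_1,\dots,w_q$, and put $a_i=\lfloor2^{k+1}w_i\rfloor$. A *rung* for this group is a nonzero vector $b\in\{-1,0,1\}^q$ with $\sum b_ia_i=0$. Its value $\sum b_iw_i$ is at most $q2^{-k-1}$ in absolute value. Replacing the terms with $b_i=-1$ by those with $b_i=1$ changes the value of a setting by exactly this amount.

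We find rungs by merging partial collisions, in the spirit of Wagner (2002).

**Lemma 7** *With precision $k$, the program can compute a rung from $a_1,\dots,a_q$ in polynomially many instructions. The rung depends only on these integers and $k$. With probability at least $1/2$, independently for different groups, the absolute value of the rung so defined is at least $2^{-k-1}/(64q)$.*

**Proof** Let $r=\lfloor k/(2A)\rfloor$. Take $r^{4A}\le q$ of the integers and divide them into sets of size $r$. By the pigeonhole principle, each set has two distinct subsets whose sums agree modulo $2^{r-1}$. The lexicographically first such pair can be found bit by bit with Lemma 5, using circuits with $2r\le k/A$ variables and $O(r^2)$ gates. Replace the set by the difference of the two sums, divided by $2^{r-1}$.

After $4A$ such rounds, one number remains. Different sets have disjoint supports, so this number corresponds to a nonzero vector $b\in\{-1,0,1\}^q$. The sum $\sum b_ia_i$ is divisible by $2^{4A(r-1)}\ge2^k$. Since $\sum a_i\le 2^{k+1}\cdot4q\nu<2^k$, it is zero.

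By (N1), the $w_i$ are independent and uniform on intervals of length at least $\nu/2\ge2^{-k-1}$. Conditional on the $a_i$, they are independent and uniform on subintervals. For each $i$, only the two end subintervals can be shorter than $2^{-k-1}$. Hence the probability that some $w_i$ falls in a subinterval shorter than $2^{-k-1}/(8q)$ is at most $q\cdot2/(8q)=1/4$.

If this does not happen, condition further on all variables except one with $b_i\ne0$. The probability that $|\sum b_iw_i|<2^{-k-1}/(64q)$ is then at most $1/4$. □

Call level $l$ *good* if, in every bank, at least a quarter of its $q^3$ rungs have absolute value at least $2^{-l}/(64q)$. By Hoeffding's inequality, all levels are good except with probability $e^{-\Omega(q)}$.

**Lemma 8** *The program initially has precision $k_0$. For $k>k_0$, it has precision $k$ if levels $k_0+1,\dots,k$ are good, it knows their rungs, and it knows the values of all bank terms and core edges to within $O(\gamma_{k-1})$.*

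**Proof** For $k=k_0$, use the nominal weights as estimates. Their errors are $O(\nu)$ per term and $O(q^5\nu)$ for a base. In all cases, therefore, the estimated value of a setting is within $O(q^52^{-k})$ of its true value.

Orient each rung so that its estimated value is nonnegative. Start with the base and the negative part of every rung. The *remainder*, which is the target minus the estimated value of the current setting, lies between $1/2$ and $39/2$. Now scan the unit terms, the ladder in decreasing order, and the rungs by increasing level. Take an item whenever its estimated value does not exceed the remainder.

After the unit terms, the remainder is at most $1+O(\nu)$. After the ladder, it is at most $\nu+O(k_0\nu)\le2q2^{-k_0}$.

Suppose that it is at most $2q2^{-(l-1)}$ before level $l$. The estimate of a rung has error $O(q^{-6}2^{-l})$. Because the level is good, the estimates of its rungs sum to at least

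$$\frac{q^3}{4}\cdot\frac{2^{-l}}{100q}>2q2^{-(l-1)} .$$

Some rung is therefore skipped, and the remainder ends below its estimate, which is at most $2q2^{-l}$. By induction, the final error is at most $2q2^{-k}+O(q^52^{-k})\le\varepsilon_k$. □

### 4.5 Proof of Theorem 2

For $k=k_0,\dots,AN-1$, the program performs the following stage:

1. It measures all bank terms and core edges by Lemma 6.
2. It rounds the estimates to obtain the integers $a_i$ of level $k+1$.
3. It computes the rungs of that level by Lemma 7.

It then decides $\Psi$ by Lemma 5 and writes the result to a market line $m^*$.

*Correctness.* The rounding in step 2 is correct unless a value lies within $O(\gamma_k)$ of a multiple of $2^{-k-1}$. For one term, this has probability $O(\gamma_k2^k)=O(q^{-7})$. There are at most $q^6$ group terms, each rounded once, so all roundings are correct except with probability $O(1/q)$.

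The density claims of Lemma 6 and the goodness of the levels fail with total probability $e^{-\Omega(q)}$. Outside these events, Lemma 8 shows by induction that stage $k$ raises the precision from $k$ to $k+1$. At precision $AN$, Lemma 5 decides $\Psi$ and takes at least $2^{N+1}$ steps.

*Size.* Apart from waiting for the core, the procedure is a polynomial-time computation on numbers of $O(N)$ bits. By padding, the number and order of its sign queries and module runs can be fixed in advance. The standard simulation of such a computation by circuits turns it into a program of polynomial length.

Since $k_0\le N$ for large $N$, the degree of this polynomial does not depend on $c_0$. The same is true of the bound on the size $S$ of the whole network, including the additions of Section 3.4. We can therefore fix $c_0$ so that both (2) and $\nu\le1/(C_0S)$ hold.

The coefficients are chosen in the following order: core and terms, sensors, clamps, controller, and the additions of Section 3.4. All are polynomially bounded multiples of $\nu/2$. Take the initialized instance with a polynomially bounded $g$, and put $\sigma=\nu/g$. Its data are polynomially bounded and have the common denominator $2g(2g-1)/\nu$.

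*The two assertions.* On the nominal instance, the profit is polynomially bounded in absolute value. Each iteration except the last increases it by at least the reciprocal of the common denominator. This proves part 1.

On the perturbed instance, Lemmas 1 and 4 show that the IA executes the program from every prescribed starting plan. The IA stops only at a fixed point of the network, so it cannot stop before the program has finished. This takes at least $2^N$ iterations, after which $m^*$ permanently holds the truth value of $\Psi$. This proves part 2. □

## 5 Summary and concluding remarks

We have analyzed the convergence time of the iterative algorithm for market selection. In the worst case it is exponential in the number of markets. It can remain stretched-exponential in the instance size when the nonzero data are randomly perturbed and the algorithm starts from its own prescribed plans. Smoothed upper bounds usually rest on the improbability of near-ties. Our construction shows that a deterministic improvement process can search for near-ties, and can use those it has found to find closer ones.

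The theorem uses uniform noise of inverse-polynomial magnitude, and the exponent in $2^{n^{\Omega(1)}}$ is small. It does not contradict the good experimental record of the heuristic. It does show that an explanation of that record must use more than imprecision in the nonzero data. It also gives a reason to stop the IA once the gain falls below a fixed tolerance.

Our measurements rely on zero demands remaining zero. We leave open whether the IA, started from a fixed plan, converges in polynomial time when every entry of the demand matrix is perturbed.

## Appendix

**Proof of Lemma 2** Let $L=\Theta(\ell+B)$ be a sufficiently large multiple of 8. We use the same symbol for a node and its state.

*Tokens.* The controller contains a path $t_1,t_2,\dots$ of *tokens*, attached to the start node $t_0$. An ordinary token has field

$$8L(t_{i-1}+t_{i+1})-4L,$$

plus at most one further term of absolute value at most $L$. For the last token, $t_{i+1}$ is omitted. Starting from zero, the tokens turn on one per step and stay on.

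Each instruction receives a stretch of the path of constant length. We make it long enough to place the nodes below on the required sides and to leave six idle steps afterward.

*Waiting.* To wait for $v$, use a token on the side opposite $v$, followed by ordinary tokens, with field

$$8L(t_{i-1}+t_{i+1})-8L+2x_v-1 .$$

It turns on only when its predecessor and $v$ are both on. Its successor turns on in the next step and holds it on from then on.

*Registers.* A register is a path of three nodes $e,e',e''$, attached to two ordinary tokens. Their fields are

$$\begin{aligned}
e:&\quad f-L+Lt_i-Lt_{i+2}+2Le',\\
e':&\quad -L+2Le+\tfrac L2e''+o',\\
e'':&\quad -\tfrac L4+\tfrac L2e'+o''.
\end{aligned}$$

Here $f=\pm1$ for a constant, $f=2x_v-1$ for reading $v$, and $f=3-2a-2b$ for the NAND of registers $a$ and $b$. Later registers and lines are joined to $e'$ or $e''$, whichever lies on the appropriate side. These edges produce the terms $o'$ and $o''$, which are $O(\ell+B)$ and hence at most $L/8$ in absolute value. Therefore $e'$ always copies $e$, and $e''$ always copies $e'$.

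Before $t_i$ turns on, the field of $e$ is $f-L<0$. In the step after $t_i$ turns on, this field is exactly $f$, so $e$ takes the intended state. In the next step, $e'$ copies $e$ and $t_{i+2}$ turns on. From then on the field of $e$ is $f-L+2Le'$. Since $|f|\le3$, the register keeps its state even if its inputs change.

*Lines.* To write $a$ to a line, let $a^-$ be the register last written to it, or 0 if there is none. Compute two new registers, $a\wedge\neg a^-$ and $\neg a\wedge a^-$, and join them to the line with weights $4B$ and $-4B$ respectively. The line has bias $-2B$. The contributions of successive writes telescope, so the controller contributes $2B$ to the field of the line if the last value written is 1, and $-2B$ otherwise. This dominates the outside contribution.

In the executions described, all fields have absolute value at least 1, and all nodes stay at 0 while $t_0=0$. Each instruction attaches at most one edge, of weight 2, to an observed node. There are $O(\ell)$ nodes and edges, each with a coefficient of size $O(L)$. □
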